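\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{On the cost of an unknown ordering in estimating\\ the larger location parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two populations have unknown locations and the same known log-concave error density, with variance $\sigma^2$. If we are told which location is the larger, its minimax mean squared error is $\sigma^2$. We ask how much is lost when the ordering is unknown. For exponential errors we solve the minimax problem exactly. The minimax estimator is unique, and its maximum risk is about $1.108\,\sigma^2$. No log-concave density is appreciably worse: one explicit estimator, which uses only the mean and variance of the errors, has maximum risk $1.1225\,\sigma^2$ for all of them. Thus the largest possible cost of the unknown ordering lies between $10.24\%$ and $12.25\%$. The corresponding sharp figures are $50\%$ for the natural estimator and $25\%$ for its best constant shift. Finally, the Brewster--Zidek type estimator of Garg, Patra and Misra is never minimax, and it is admissible if and only if the errors are exponential or reflected exponential.
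\end{abstract}

\section{Introduction}

Estimation of the larger of two location parameters, without knowledge of which population it belongs to, goes back to Blumenthal and Cohen (1968). They showed that the natural estimator is minimax under a symmetry condition, and that it need not be minimax without one. Song (2014) studied constant bias adjustments from a local asymptotic minimax point of view in regular models. For the related problem of estimating the location of a selected exponential population, Masihuddin and Misra (2021) found the minimax rule within a linear class. For the larger parameter itself, we know of no earlier model in which the minimax risk was determined and found to exceed the one-sample risk, and of no earlier bounds for it over the log-concave class.

Garg, Patra and Misra (2023) considered all location families with monotone likelihood ratio, that is, all log-concave error densities. They improved the natural estimator by truncation. They also improved a shifted version of it by the method of Kubokawa (1994), obtaining an estimator of the Brewster and Zidek (1974) type. Their exponential example raises a question. There the truncated estimator has risk $1.46\,\sigma^2$ when the locations coincide, and the Brewster--Zidek type estimator has maximum risk $1.25\,\sigma^2$. With a known ordering one could guarantee $\sigma^2$. \emph{How much of this excess is forced by the unknown ordering, and how large can the forced part be for a log-concave density?}

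Let $X_i=\theta_i+\epsilon_i$, $i=1,2$, where $\boldsymbol\theta=(\theta_1,\theta_2)\in\mathbb R^2$ and the errors are independent with a known log-concave density $f$, of mean $c_0$ and variance $\sigma^2$. We call $f$ \emph{exponential} if it is $e^{-z}I(z>0)$ up to location and positive scale, and \emph{reflected exponential} if $f(-z)$ is exponential. Write $x_+=\max\{x,0\}$, let the subscripts $(1)$ and $(2)$ denote minimum and maximum, and put
\[
U=X_{(2)}-X_{(1)},\qquad \Delta=\theta_{(2)}-\theta_{(1)} .
\]
The risk and the minimax risk are
\[
R(\boldsymbol\theta,\delta)=E_{\boldsymbol\theta}(\delta-\theta_{(2)})^2,\qquad
M(f)=\inf_\delta\sup_{\boldsymbol\theta}R(\boldsymbol\theta,\delta).
\]
Minimaxity and admissibility always refer to the class of all estimators. By convexity, randomized estimators may be ignored.

The risk of $\delta_\phi=X_{(2)}-\phi(U)$ depends only on $\Delta$, and we write it as $R(\Delta,\delta_\phi)$. A constant $\phi=b$ gives the shift $\delta_b$. The natural estimator is $\delta_{c_0}$. Put
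\[
V=\epsilon_2-\epsilon_1,\qquad m(v)=E[\epsilon_2\mid V=v],\qquad \mu=E|V|,\qquad
b_0=E\epsilon_{(2)}=c_0+\mu/2,
\]
and let $g$ be the density of $V$. Garg, Patra and Misra (2023) improve on $\delta_{c_0}$ and $\delta_{b_0}$, respectively, by
\begin{equation}\label{gpm}
\delta_{ST}=X_{(2)}-\min\{c_0,m(U)\},\qquad
\delta_{BZ}=X_{(2)}-\frac{\int_0^U m(v)g(v)\,dv}{\int_0^U g(v)\,dv}.
\end{equation}

Section 2 collects three lemmas. In Section 3 we show that $\sigma^2\le M(f)\le1.1225\,\sigma^2$ for every log-concave $f$, and we find the sharp constants for shifts. In Section 4 we find the minimax estimator for exponential errors. Together these results give
\begin{equation}\label{bracket}
1.1024\ \le\ \sup_{f\text{ log-concave}}\frac{M(f)}{\sigma^2}\ \le\ 1.1225 .
\end{equation}
The upper bound implies that $\delta_{BZ}$ is never minimax, and Section 5 determines exactly when it is admissible. Section 6 contains examples, and Section 7 concludes.

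\section{Preliminary results}

We use freely that convolutions and tail integrals of log-concave functions are log-concave (Pr\'ekopa, 1973). The density $g$ is even, continuous and log-concave. It is positive exactly on $(-L,L)$, where $L\le\infty$ is the length of the support of $f$. In computing the risk of $\delta_\phi$ we may assume that $\theta_1\le\theta_2$. Then
\begin{equation}\label{ZU}
U=|V+\Delta|,\qquad
Z:=X_{(2)}-\theta_{(2)}=\max\{\epsilon_2,\epsilon_1-\Delta\}=\epsilon_2+(-V-\Delta)_+ ,
\end{equation}
and $U$ has density $p_\Delta(u)=g(u-\Delta)+g(u+\Delta)$, $u>0$.

The monotonicity in the first lemma is a special case of a theorem of Efron (1965).

\begin{lemma}\label{lem:m}
\begin{itemize}
\item[(i)] On $(-L,L)$, the function $m$ is nondecreasing and $1$-Lipschitz, and $m(v)-m(-v)=v$.
\item[(ii)] Let $0<v<L$. If $m(-v)=m(0)$, then $f$ is exponential. If $m(v)=m(0)$, then $f$ is reflected exponential.
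\item[(iii)] If $c_0=0$ and $\chi$ is convex and Lipschitz, then $E[\epsilon_2\chi(V)]\le E[(V_+-\mu/2)\chi(V)]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Given $V=v$, the density of $\epsilon_2$ is proportional to $f(z)f(z-v)$. By log-concavity these laws increase with $v$ in likelihood ratio order, so $m$ is nondecreasing. Exchanging $\epsilon_1$ and $\epsilon_2$ gives the identity. Hence $v-m(v)=-m(-v)$ is also nondecreasing.

(ii) Stochastically ordered laws with equal means coincide. So $m(-v)=m(0)$ forces $f(z+v)/f(z)$ to be a positive constant almost everywhere on the support of $f$. The support is then unbounded above, and $(\log f)'$ is monotone and $v$-periodic on it, hence constant. The other case follows by reflection.

(iii) By (i), $v_+-m(v)=k(|v|)$, where $k(y)=-m(-y)$ is nondecreasing, and $Ek(|V|)=\mu/2$. The function $\tau(y)=\{\chi(y)+\chi(-y)\}/2$ is nondecreasing for $y\ge0$. By the symmetry of $V$ and Chebyshev's association inequality,
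\[
E[(V_+-\epsilon_2)\chi(V)]=E[k(|V|)\tau(|V|)]\ge\tfrac\mu2E\chi(V).\qedhere
\]
\end{proof}

Let $T_j(r)=E(V-r)_+^j$. The next lemma uses the single-crossing comparison with the exponential law that is familiar in reliability theory (Barlow and Proschan, 1975).

\begin{lemma}\label{lem:T}
If $\sigma=1$, then $\mu\ge1$ and
\[
T_2(r)+c\,T_1(r)\le(1+c/2)e^{-r}\qquad\text{for } r\ge0,\ -2\le c\le2r .
\]
\end{lemma}

\begin{proof}
The function $G(y)=P(|V|>y)$ is log-concave on $[0,\infty)$, with $G(0)=1$ and $\int_0^\infty y\{G(y)-e^{-y}\}dy=0$. So there is $y_0\in(0,\infty)$ such that $G(y)-e^{-y}$ is nonnegative before $y_0$ and nonpositive after it. For any nondecreasing $w$, subtracting $w(y_0)$ shows that
\[
\int_0^\infty w(y)\,y\,\{G(y)-e^{-y}\}\,dy\le0 .
\]
The choice $w(y)=-1/y$ gives $\mu\ge1$. The choice $w(y)=\{2-(2r-c)/y\}I(y>r)$ gives the claim for $0\le c\le2r$.

Next, $T_2$ is log-concave, $T_2'=-2T_1$, $T_2(0)=1$ and $2T_1(0)=\mu$. Hence $2T_1(r)\ge\mu T_2(r)\ge T_2(r)$, which is the claim for $c=-2$. Both sides are affine in $c$, so the range $-2<c<0$ follows.
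\end{proof}

To compare $\delta_\phi$ with arbitrary estimators we use the following theorem of Stein (1959). Suppose that $(T,Y)$ is observed, that the law of $(T-\xi,Y)$ does not depend on $\xi\in\mathbb R$, and that given $Y$ the variable $T-\xi$ has a Lebesgue density with mean zero. If $E[\operatorname{Var}(T\mid Y)^{3/2}]<\infty$, then $T$ is admissible for $\xi$ under squared error loss.

For a finite nonzero measure $\pi$ on $[0,\infty)$, draw $\Delta$ from the normalization of $\pi$ and put
\[
\phi_\pi(U)=E[Z\mid U],\qquad r_\pi=E(Z-\phi_\pi(U))^2 .
\]

\begin{lemma}\label{lem:stein}
Let $L=\infty$. Then $\delta_{\phi_\pi}$ is admissible. Any estimator with maximum risk at most $r_\pi$ equals $\delta_{\phi_\pi}$ Lebesgue-almost everywhere.
\end{lemma}

\begin{proof}
Draw $\Delta$ as above, and let $\boldsymbol\theta$ be $(\xi-\Delta,\xi)$ or $(\xi,\xi-\Delta)$ with equal probabilities. The data are equivalent to $T=\delta_{\phi_\pi}$ and $Y=X_2-X_1$. In this mixture the sign of $Y$ is independent of $(Z,U)$, so $E[T-\xi\mid Y]=0$. Since $|Z|\le|\epsilon_1|+|\epsilon_2|$ has a third moment, Stein's theorem applies to $T$, whose risk is $r_\pi$.

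Suppose that the risk of $\delta$ is everywhere at most that of $\delta_{\phi_\pi}$, or everywhere at most $r_\pi$. Then its risk in the mixture is at most $r_\pi$ for all $\xi$. By strict convexity, $(\delta+T)/2$ would dominate $T$ unless $P_\xi(\delta\ne T)=0$ for all $\xi$. The integral over $\xi$ of the mixture density at $(x_1,x_2)$ is the density of $Y$ at $x_2-x_1$, which is positive. Hence $\delta=T$ almost everywhere.
\end{proof}

\section{Bounds on the minimax risk for log-concave errors}

In the proofs of this section we take $c_0=0$ and $\sigma=1$. We first record a case in which the unknown ordering costs nothing. It includes every symmetric $f$, for which the conclusion goes back to Blumenthal and Cohen (1968).

\begin{proposition}\label{prop:free}
We always have $M(f)\ge\sigma^2$. If $R(0,\delta_{c_0})\le\sigma^2$, then $\delta_{c_0}$ is minimax and $M(f)=\sigma^2$.
\end{proposition}

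\begin{proof}
In the submodel $\theta_1=0\le\theta_2$, the variable $X_1$ is ancillary and independent of $X_2$. The minimax risk for a location parameter restricted to a half-line equals the unrestricted one (Farrell, 1964), which is $\sigma^2$.

Let $F$ be the distribution function of $f$. Since $\bar F=1-F$ is log-concave, $\bar F(z+\Delta)/\bar F(z)$ is nonincreasing in $z$. Therefore
\[
R(\Delta,\delta_{c_0})-1=2\int zF(z)\bar F(z+\Delta)\,dz
\le\frac{\bar F(\Delta)}{\bar F(0)}\{R(0,\delta_{c_0})-1\}.\qedhere
\]
\end{proof}

The same submodel shows that the minimax risk with a known ordering is $\sigma^2$. So $M(f)/\sigma^2-1$ is the relative cost of not knowing the ordering.

Suppose that an estimator $\delta$ has error $\epsilon_2-b+\chi(V)$, with $\chi$ convex and Lipschitz. Lemma \ref{lem:m}(iii) gives
\begin{equation}\label{basic}
R(\Delta,\delta)\le1+b^2+E\big[\chi(V)\{\chi(V)+2V_+-\mu-2b\}\big].
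\end{equation}
For the following shifts, this makes the exponential density least favourable at every $\Delta$.

\begin{theorem}\label{thm:shift}
For every log-concave $f$ and $0\le b\le1/2$,
\begin{equation}\label{shift}
R(\Delta,\delta_{c_0+b\sigma})\le\sigma^2\{1+b^2+(\tfrac12-b)e^{-\Delta/\sigma}\}.
\end{equation}
For exponential $f$, equality holds for all real $b$. In particular,
\[
\sup_\Delta R(\Delta,\delta_{c_0})\le\tfrac32\sigma^2,\qquad
\inf_b\sup_\Delta R(\Delta,\delta_b)\le\tfrac54\sigma^2,
\]
and exponential errors attain both bounds.
\end{theorem}

\begin{proof}
Take $\chi(v)=(-v-\Delta)_+$. Then $v_+\chi(v)=0$, so the expectation in \eqref{basic} is $T_2(\Delta)-(\mu+2b)T_1(\Delta)$. Now use $\mu\ge1$ and Lemma \ref{lem:T} with $c=-1-2b$. For centred exponential errors, $m(v)=v_+-\frac12$, $\mu=1$ and $T_2(r)=2T_1(r)=e^{-r}$, so every step is an equality for all $b$. The supremum over $\Delta$ of the right side of \eqref{shift} is smallest at $b=1/2$.
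\end{proof}

Pooling the two observations when they are close removes more than half of the remaining excess, for all $f$ at once.

\begin{theorem}\label{thm:LC}
For every log-concave $f$, the estimator
\[
\delta_{LC}=\max\Big\{X_{(2)}-\frac{7\sigma}{20},\ \frac{X_1+X_2}{2}+\frac\sigma4\Big\}-c_0
\]
has maximum risk $\frac{449}{400}\sigma^2$. Hence $M(f)\le1.1225\,\sigma^2$.
\end{theorem}

\begin{proof}
Let $b=7/20$ and $h=6/5$, so that $\delta_{LC}=\frac12(X_1+X_2)+\frac12\max\{U,h\}-b$. Its error is $\epsilon_2-b+\chi(V)$, with
\[
\chi(v)=\tfrac12(h-\Delta-v)_++\tfrac12(-h-\Delta-v)_+ .
\]
The risk tends to $1+b^2=449/400$ as $\Delta\to\infty$. Let $\Psi(\Delta)$ be the expectation in \eqref{basic}. It remains to prove that $\Psi\le0$.

\emph{Case 1: $0\le\Delta\le h$.} Put $r=h-\Delta$ and $t=h+\Delta=2h-r$. Since $V$ is symmetric and $EV^2=2$,
\begin{align*}
2E\chi(V)&=r+T_1(r)+T_1(t),\\
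E\chi(V)^2&=\tfrac14\{2+r^2-T_2(r)\}+\tfrac34T_2(t)+hT_1(t),\\
2E[V_+\chi(V)]&=E[V_+(r-V)_+]=\tfrac12r\mu-1+T_2(r)+rT_1(r).
\end{align*}
The terms in $r\mu$ cancel, leaving
\[
\Psi(\Delta)=\tfrac14r^2-br-\tfrac12+\big[\tfrac34T_2(r)+(r-b-\tfrac\mu2)T_1(r)\big]
+\big[\tfrac34T_2(t)+(h-b-\tfrac\mu2)T_1(t)\big].
\]
Replacing $\mu$ by $1$ can only increase this. Lemma \ref{lem:T} then applies to the two brackets, with $c=\frac43(r-b-\frac12)\in[-2,2r]$ and $c=\frac7{15}\in[0,2t]$. We obtain
\[
\Psi(\Delta)\le q(r):=\tfrac14r^2-br-\tfrac12+\tfrac12(1+r-b)e^{-r}+\tfrac12(1+h-b)e^{r-2h}.
\]
Since $e^{-1.2}<0.302$,
\[
q(0)=q'(0)=-0.175+0.925\,e^{-2.4}<0,\qquad q(h)=-0.56+1.85\,e^{-1.2}<0 .
\]
Also $q'''(r)=\frac12(2+b-r)e^{-r}+\frac12(1+h-b)e^{r-2h}>0$ on $[0,h]$. Thus $q'$ is convex and starts negative, so it can change sign only from negative to positive. The maximum of $q$ on $[0,h]$ is therefore at an endpoint, and it is negative.

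\emph{Case 2: $\Delta=h+s$ with $s\ge0$.} Now $v_+\chi(v)=0$, and
\[
\Psi(h+s)=\int_0^\infty H(x)g(x+s)\,dx,\qquad
H=\omega\,(\omega-\mu-2b),\quad \omega(x)=\tfrac12x+\tfrac12(x-2h)_+ .
\]
The function $H$ is negative on an interval $(0,x_0)$ and positive after it. If $g(x_0)=0$, the integral is nonpositive. Otherwise, as $g(x+s)/g(x)$ is nonincreasing in $x$, Case 1 gives
\[
\Psi(h+s)\le\frac{g(x_0+s)}{g(x_0)}\,\Psi(h)\le0.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:never}
If $\phi(u)\to b_0$ as $u\to\infty$, then $\delta_\phi$ is not minimax. This applies, for every log-concave $f$, to $\delta_{BZ}$ and to the whole Kubokawa type class of Garg, Patra and Misra (2023).
\end{corollary}

\begin{proof}
By \eqref{ZU} and Fatou's lemma, $\liminf_{\Delta\to\infty}R(\Delta,\delta_\phi)\ge1+\mu^2/4\ge5/4>M(f)$.
\end{proof}

\section{The minimax estimator for exponential errors}

Throughout this section $f(z)=e^{-z}I(z>0)$, so that $c_0=\sigma=1$ and $g(v)=\frac12e^{-|v|}$. We have $\epsilon_2=\epsilon_{(1)}+V_+$, where $\epsilon_{(1)}$ is independent of $V$, with mean $\frac12$ and variance $\frac14$. By \eqref{ZU}, for $u>0$,
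\begin{equation}\label{branches}
Z-\epsilon_{(1)}=(u-\Delta)_+\ \text{ if }V=u-\Delta,\qquad
Z-\epsilon_{(1)}=u\ \text{ if }V=-u-\Delta .
\end{equation}
The following lemma lets us read off a prior from a proposed estimator.

\begin{lemma}\label{lem:prior}
Let $S(u)=S(0)+2\int_0^ue^{2v}B(v)\,dv$, with $S(0)>0$. Suppose that $B$ is nonnegative, nonincreasing and right-continuous, that $B(0)\le S(0)/2$, and that $\int_0^\infty e^vB(v)\,dv<\infty$. Let $\pi$ have mass $S(0)/2-B(0)$ at $0$ and equal $-e^\Delta\,dB(\Delta)$ on $(0,\infty)$. Then $\pi$ is finite and
\begin{equation}\label{bayes}
S(u)\phi_\pi(u)=\tfrac12S(0)+\int_0^uS(v)\,dv .
\end{equation}
\end{lemma}

\begin{proof}
The total mass of $\pi$ is $S(0)/2+\int_0^\infty e^vB(v)\,dv$. Put
\[
S_\Delta(u)=2e^up_\Delta(u)=e^{-\Delta}\big(1+e^{2\min\{u,\Delta\}}\big)
=2e^{-\Delta}\Big(1+\int_0^ue^{2v}I(v<\Delta)\,dv\Big).
\]
Then $\int S_\Delta\,\pi(d\Delta)=S$. By \eqref{branches},
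\[
S_\Delta(u)E_\Delta[Z\mid U=u]=\tfrac12S_\Delta(u)+e^\Delta(u-\Delta)_++ue^{-\Delta}.
\]
The right side equals $\frac12S_\Delta(0)$ at $u=0$, and its derivative is $S_\Delta(u)$ on both sides of $u=\Delta$. Integrating against $\pi$ gives \eqref{bayes}.
\end{proof}

The minimax estimator depends on two constants. Let $\bar\kappa(\beta)=e^{-2\beta-1}/(2\beta)$ and
\[
\mathcal P=\{(\kappa,\beta):0.82\le\beta\le1,\ 0<\kappa\le\bar\kappa(\beta)\},\qquad
\gamma(u)=\frac{u}{1+\kappa e^{2u}} .
\]
With $w=(1+\kappa e^{2u})^{-1}$, we have
\[
\gamma'=w(1+2\gamma-2u),\qquad \gamma''=-4w(1-w)(1+2\gamma-u).
\]
Since $u-\gamma(u)$ increases from $0$ to $\infty$, the function $\gamma$ has a single mode $u_1=\gamma(u_1)+\frac12$, and it is concave on $[0,u_1]$.

The condition $\kappa\le\bar\kappa(\beta)$ says that $\gamma(\beta+\frac12)\ge\beta$. So $\gamma(u)=\beta$ has a largest root $a\ge u_1$. Explicitly, $x=a-\beta$ is the solution in $[\frac12,\infty)$ of $xe^{-2x}=\beta\kappa e^{2\beta}$. Hence $a$ is continuous on $\mathcal P$ and smooth where $\kappa<\bar\kappa(\beta)$. It equals $\beta+\frac12$ when $\kappa=\bar\kappa(\beta)$, and it tends to infinity as $\kappa\to0$. Define
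\[
J_1=\int_0^a\{(u-\beta)^2-(u-\gamma(u))^2\}e^{-u}du,\qquad
J_2=\int_0^a\{\beta^2-\gamma(u)^2\}e^{u}du .
\]

\begin{theorem}\label{thm:exp}
Exactly one pair $(\kappa,\beta)\in\mathcal P$ satisfies
\begin{equation}\label{system}
J_1=J_2=1-\beta .
\end{equation}
For this pair,
\[
\delta^*=X_{(2)}-\tfrac12-\gamma(\min\{U,a\})
\]
is admissible and is, up to null sets, the only minimax estimator of $\theta_{(2)}$. The minimax risk is
\[
\rho=1+(\beta-\tfrac12)^2\ge1.1024,
\]
and $R(\Delta,\delta^*)=\rho$ at $\Delta=0$ and at every $\Delta\ge a$.
\end{theorem}

Numerical quadrature gives $\kappa\approx0.030$, $\beta\approx0.829$, $a\approx1.87$ and $\rho\approx1.108$. These approximations are not used in any proof.

\begin{proof}
\emph{Step 1: the system \eqref{system} has a solution.} Using $u=(1+\kappa e^{2u})\gamma(u)$, put
\begin{align*}
\Phi(\kappa,\beta)&=J_1+\kappa J_2-(1+\kappa)(1-\beta)\\
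&=\int_0^a\frac{\{\beta(1+\kappa e^{2u})-u\}^2}{1+\kappa e^{2u}}\,e^{-u}du-(1+\kappa)(1-\beta).
\end{align*}
This function is continuous on $\mathcal P$. The integrand vanishes at $u=a$, so
\begin{equation}\label{dPhi}
\partial\Phi/\partial\kappa=J_2-(1-\beta)\qquad\text{for }\kappa<\bar\kappa(\beta).
\end{equation}

First take $\beta=0.82$ and $\kappa=\bar\kappa(\beta)$. Then $a=1.32$, $e^{-a}>0.267$ and $\kappa>0.04$. Bounding the denominator below by $1+\kappa$ gives $(1+\kappa)\Phi\le I_0-0.18(1+\kappa)^2$, where
\[
I_0=\int_0^a\big(\beta-u+\tfrac12e^{2(u-a)}\big)^2e^{-u}du
=\beta^2-2\beta+2-\tfrac83e^{-a}-(\beta+1)e^{-2a}-\tfrac1{12}e^{-4a}<0.191 .
\]
As $0.18\times1.04^2>0.194$, we have $\Phi<0$ at this point.

If $\kappa_n\to0$ and $\beta_n\to\beta$, Fatou's lemma gives $\liminf\Phi(\kappa_n,\beta_n)\ge1+(1-\beta)^2-(1-\beta)>0$. So $\{\Phi\le0\}$ is a nonempty compact subset of $\mathcal P$. Choose a point $(\kappa,\beta)$ of it with the largest $\beta$. Then $\beta<1$, because $\Phi(\cdot,1)>0$. Moreover $\Phi(\cdot,\beta)\ge0$ on $(0,\bar\kappa(\beta)]$. Otherwise $\Phi(\cdot,\beta)$ would be negative at an interior point of this interval, and $\beta$ could be increased. Thus $\kappa$ minimizes $\Phi(\cdot,\beta)$, and the minimum is $0$.

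At the endpoint $\bar\kappa(\beta)$ we have $\gamma(u)\le\min\{u,\beta\}$, so
\[
J_2\ge\int_0^\beta(\beta^2-u^2)\,du=\tfrac23\beta^3>1-\beta .
\]
By \eqref{dPhi} and the continuity of $J_2$, this endpoint is not a minimizer. Hence $\Phi=\partial\Phi/\partial\kappa=0$ at $(\kappa,\beta)$, which is \eqref{system}.

From now on, $(\kappa,\beta)$ is any solution of \eqref{system} in $\mathcal P$, and $b=\beta+\frac12$.

\emph{Step 2: the maximum risk of $\delta^*$ is $\rho$.} Theorem \ref{thm:shift} gives $R(\Delta,\delta_b)=\rho+(1-\beta)e^{-\Delta}$, and $\delta^*=\delta_b$ when $U\ge a$. Let $N(\Delta)=2e^\Delta\{\rho-R(\Delta,\delta^*)\}$. Computing the difference of the two risks from \eqref{branches}, we find
\[
N(\Delta)=J_1-2(1-\beta)+\int_0^{\Delta\wedge a}(\beta^2-\gamma^2)e^udu
+e^{2\Delta}\int_{\Delta\wedge a}^a(\gamma-\beta)\{2(u-\Delta)-\beta-\gamma\}e^{-u}du .
\]
By \eqref{system}, $N$ vanishes at $0$ and on $[a,\infty)$. On $[0,a]$ we have $N'=2e^{2\Delta}Q$, where
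\begin{align*}
Q(\Delta)&=\int_\Delta^a(\gamma-\beta)\{2(u-\Delta)-\beta-\gamma-1\}e^{-u}du,\\
Q'(\Delta)&=\{\gamma(\Delta)-\beta\}\{\gamma(\Delta)+\beta+1\}e^{-\Delta}-2\int_\Delta^a(\gamma-\beta)e^{-u}du .
\end{align*}
Thus $Q(a)=Q'(a)=0$, and
\[
Q''=e^{-\Delta}(2\gamma+1)\{\gamma'-\lambda(\gamma)\},\qquad
\lambda(x)=\frac{(x-\beta)(x+\beta-1)}{2x+1}.
\]
We follow the sign of $\gamma'-\lambda(\gamma)$ from left to right.
\begin{itemize}
\item On the part of $[0,u_1]$ where $\gamma\le1-\beta$, we have $\lambda(\gamma)\le\beta(1-\beta)\le\frac14$. Concavity and $\gamma(u_1)\ge0.82$ give $\gamma'\ge\{\gamma(u_1)-0.18\}/\{\gamma(u_1)+\frac12\}>\frac14$.
\item On the part of $[0,u_1]$ where $1-\beta\le\gamma\le\beta$, we have $\lambda(\gamma)\le0\le\gamma'$.
\item On the rest of $[0,u_1]$, the difference $\gamma'-\lambda(\gamma)$ decreases, because $\gamma$ is increasing and concave and $\lambda$ increases on $[\beta,\infty)$.
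\item On $[u_1,a]$, we have $\gamma'\le0\le\lambda(\gamma)$.
\end{itemize}
So, for some $u_0$, the function $Q$ is convex on $[0,u_0]$ and concave on $[u_0,a]$. The conditions at $a$ give $Q\le0$ on $[u_0,a]$. Convexity then shows that $\{Q\le0\}$ is an interval ending at $a$. Hence $N$ is first nondecreasing and then nonincreasing on $[0,a]$. It vanishes at both ends, so $N\ge0$.

\emph{Step 3: a least favourable distribution of $\Delta$.} Define
\[
S(u)=1+\kappa e^{2u}\quad(u\le a),\qquad S(u)=S(a)e^{(u-a)/b}\quad(u\ge a).
\]
The corresponding function $B$ in Lemma \ref{lem:prior} equals $\kappa$ on $[0,a)$, and $\kappa<S(0)/2$. On $[a,\infty)$ it is a positive multiple of $e^{-(2-1/b)u}$, so $e^uB$ is integrable because $b>1$. Since $S(a)=a/\beta$ and $\kappa e^{2a}=(a-\beta)/\beta$,
\[
\frac{B(a)}{\kappa}=\frac{a}{(2\beta+1)(a-\beta)}\le1,
\]
where the inequality is equivalent to $a\ge\beta+\frac12$. Thus $B$ is nonincreasing, and the lemma applies.

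The resulting measure $\pi$ consists of point masses at $0$ and $a$, together with a density proportional to $e^{-(1-1/b)\Delta}$ on $(a,\infty)$. Formula \eqref{bayes} gives $\phi_\pi=\frac12+\gamma$ on $[0,a]$ and $\phi_\pi=b$ on $[a,\infty)$. So $\delta^*=\delta_{\phi_\pi}$.

By Step 2, the risk of $\delta^*$ equals its maximum $\rho$ on the support of $\pi$. Hence $r_\pi=\rho$, and Lemma \ref{lem:stein} shows that $\delta^*$ is admissible and is the unique minimax estimator. Since $\delta^*$ determines $\kappa$ and $\beta$, the solution of \eqref{system} is unique.
\end{proof}

Theorems \ref{thm:LC} and \ref{thm:exp} prove \eqref{bracket}.

\section{Admissibility of the Brewster--Zidek type estimator}

When the ordering is known, estimators of Brewster--Zidek type are typically generalized Bayes (see Garg and Misra, 2021). One might therefore expect $\delta_{BZ}$ to be admissible, even though it is not minimax. This is true for only two densities. For all others we modify the estimator on three short intervals, in the spirit of the local perturbations of Shao and Strawderman (1996).

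\begin{theorem}\label{thm:BZ}
Let $f$ be log-concave. Then $\delta_{BZ}$ is admissible if and only if $f$ is exponential or reflected exponential.
\end{theorem}

\begin{proof}
Write $\delta_{BZ}=X_{(2)}-\phi(U)$ as in \eqref{gpm}, with $\phi(0)=m(0)$.

\emph{Sufficiency.} If $f$ is reflected exponential, then $m$ is constant on $[0,\infty)$. So $\phi=m=\phi_\pi$, where $\pi$ is the point mass at $0$, and Lemma \ref{lem:stein} applies.

If $f(z)=e^{-z}I(z>0)$, then $\phi(u)=\frac32-u/(e^u-1)$, and $\phi(0)=\phi'(0)=\frac12$. Differentiation gives
\[
\phi'=\frac{(u-1)e^u+1}{(e^u-1)^2}\ge0,\qquad
1-2\phi'=\frac{2e^u(\sinh u-u)}{(e^u-1)^2}\ge0,\qquad
\phi'+\phi''=\frac{1-2\phi'}{e^u-1}\ge0 .
\]
Put $S=\phi^{-1}\exp\int_0^u\phi^{-1}$, where $\phi^{-1}=1/\phi$. Then $S(0)=2$ and $(S\phi)'=S$. The corresponding $B$ is
\[
B=\tfrac12e^{-2u}S'=\frac{1-\phi'}{2\phi^2}\exp\int_0^u(\phi^{-1}-2)>0 .
\]
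We have $B(0)=1=S(0)/2$, and $e^uB$ is integrable because $\phi\to\frac32$. Since $-\phi''/(1-\phi')\le2\phi'$ and $\phi\ge\frac12$,
\[
(\log B)'=\frac{-\phi''}{1-\phi'}+\frac{1-2\phi'}{\phi}-2
\le(1-2\phi')(\phi^{-1}-1)-1\le0 .
\]
Lemma \ref{lem:prior} now gives $\phi=\phi_\pi$ for a finite $\pi$, and Lemma \ref{lem:stein} gives admissibility.

\emph{Necessity.} Suppose that $f$ is neither of the two densities. If $L<\infty$, extend $m$ continuously by constants outside $(-L,L)$. By Lemma \ref{lem:m}, the function $d(\Delta)=m(0)-m(-\Delta)$ is nondecreasing and is positive for $\Delta>0$. Also $m(0)<\phi(u)<m(u)$ for $0<u<L$. Define
\[
K_\Delta(u)=g(u-\Delta)\{\phi(u)-m(u-\Delta)\}+g(u+\Delta)\{\phi(u)-u-m(-u-\Delta)\}.
\]
This function is jointly continuous, and by \eqref{ZU} it equals $p_\Delta(u)E_\Delta[\phi(U)-Z\mid U=u]$. It satisfies
\begin{equation}\label{K}
K_0(u)<0\quad(0<u<L),\qquad |K_\Delta(u)-d(\Delta)p_\Delta(u)|\le u\,p_\Delta(u).
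\end{equation}
The first assertion follows from $K_0=2g(\phi-m)$. The second holds because $\phi(u)\in[m(0),m(0)+u]$, while $m(u-\Delta)$ and $u+m(-u-\Delta)$ both lie in $[m(-\Delta),m(-\Delta)+u]$.

We shall find positive constants $t,A,C,c$ and $\eta<t$ such that, for all $\Delta\ge0$ and $x\in[0,\eta]$,
\begin{equation}\label{goal}
AK_\Delta(x)-K_\Delta(t+x)+CK_\Delta(2t+x)\ge c\,(P_0+P_1+P_2),\qquad P_j=p_\Delta(jt+x).
\end{equation}
This suffices. Indeed, let $\psi$ equal $A$, $-1$ and $C$ on $[0,\eta]$, $[t,t+\eta]$ and $[2t,2t+\eta]$, and let it vanish elsewhere. Then
\[
R(\Delta,\delta_{BZ}+\varepsilon\psi(U))-R(\Delta,\delta_{BZ})
\le\big\{-2\varepsilon c+\varepsilon^2\max(A,1,C)^2\big\}P_\Delta(\psi(U)\ne0).
\]
For small $\varepsilon>0$ this is nonpositive for all $\Delta$, and it is negative at $\Delta=0$.

We first choose $t$, $C$ and $\Delta_1\in(0,L)$ so that
\begin{equation}\label{zero}
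-K_0(t)+CK_0(2t)>0
\end{equation}
and so that \eqref{goal} holds on $\Delta\ge\Delta_1$ for all large $A$ and small $\eta$.

\emph{Case $L=\infty$.} Take $\Delta_1=1$, $t=d(1)/6$, and $C>0$ small enough for \eqref{zero}. There is an $A'$ such that
\[
g(y)\le A'g(y-t)+\tfrac C8\,g(y+t)\qquad\text{for all }y.
\]
To see this, note that $g(y)/g(y-t)$ is nonincreasing. If it is bounded, the first term suffices. If not, the second term suffices for all $y$ below some $y_0$, and the ratio is bounded for $y\ge y_0$. It follows that $P_1\le A'P_0+\frac C8P_2$. For $\Delta\ge1$ and $x\le t$, \eqref{K} shows that the left side of \eqref{goal} is at least
\[
\tfrac12d(\Delta)(AP_0-3P_1+CP_2)\ge\tfrac12d(\Delta)\{(A-4A')P_0+P_1+\tfrac C2P_2\}.
\]
Since $d(\Delta)\ge d(1)$, this is the required bound.

\emph{Case $L<\infty$.} Take $t=L/2$. Since $K_0(L)=0$, \eqref{zero} holds for every $C$. For $u\ge L$ we have $\phi(u)=b_0>m(0)$. Put
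\[
\zeta=\min\{L/8,\ (b_0-m(0))/4\},\qquad \Delta_1=L-\zeta,
\]
and let $\Delta\ge\Delta_1$ and $x\le\min\{\zeta,d(\Delta_1)/2\}$. Then
\[
K_\Delta(x)\ge\tfrac12d(\Delta_1)P_0,\qquad K_\Delta(t+x)\le LP_1,\qquad
K_\Delta(L+x)=\{b_0-m(L+x-\Delta)\}P_2\ge2\zeta P_2 .
\]
The first bound follows from \eqref{K}. The second holds because $Z$ and $\phi$ both lie in the support of $f$. The third uses $m(L+x-\Delta)\le m(0)+2\zeta$. Moreover $|L+x-\Delta|\le|t+x-\Delta|$, so $P_1\le2P_2$, as $g$ is even and unimodal. Thus $C=(L+2)/\zeta$ gives the required bound.

It remains to treat $0\le\Delta\le\Delta_1$. At $x=0$, the left side of \eqref{goal} is
\[
2Ag(\Delta)d(\Delta)+\{-K_\Delta(t)+CK_\Delta(2t)\}.
\]
The term in braces is continuous, and by \eqref{zero} it is positive near $\Delta=0$. The product $g(\Delta)d(\Delta)$ is continuous, and it is positive on $(0,\Delta_1]$. So for large $A$ the sum is positive on $[0,\Delta_1]$. By uniform continuity, the left side of \eqref{goal} is bounded away from zero on $[0,\Delta_1]\times[0,\eta]$ for small $\eta$. The $P_j$ are bounded, so \eqref{goal} follows after decreasing $c$.
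\end{proof}

\section{Applications}

\begin{example}
For normal, logistic, Laplace or uniform errors, symmetry gives $R(0,\delta_{c_0})=\sigma^2$, so $M(f)=\sigma^2$. In each of these models $\delta_{BZ}$ is neither minimax nor admissible.
\end{example}

\begin{example}
Take $n$ observations from each of two exponential populations with a common known scale $\sigma_0$. The two sample minima are sufficient, and they are exponential with scale $\sigma=\sigma_0/n$. So, for every $n$, the unique minimax estimator of the larger guarantee time is
\[
\delta^*=X_{(2)}-\frac\sigma2-\sigma\,\gamma\big(\min\{U/\sigma,a\}\big).
\]
The table compares the risks, in units of $\sigma^2$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
 & $\delta_{c_0}$ & $\delta_{ST}$ & $\delta_{b_0}$ & $\delta_{BZ}$ & $\delta_{LC}$ & $\delta^*$\\
\hline
risk at $\Delta=0$ & 1.5 & 1.463 & 1.25 & 1.25 & 1.120 & 1.108\\
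limit as $\Delta\to\infty$ & 1 & 1 & 1.25 & 1.25 & 1.1225 & 1.108\\
\hline
\end{tabular}
\end{center}
Both $\delta_{BZ}$ and $\delta^*$ are admissible here. Less than half of the worst-case excess risk of $\delta_{BZ}$ is forced by the unknown ordering.
\end{example}

\section{Conclusions}

Under squared error loss, not knowing which of two locations is the larger has a real but small cost. For exponential errors the cost is exactly $(\beta-\frac12)^2$, or about $10.8\%$, and the minimax estimator is not a shift of $X_{(2)}$. For every log-concave density the cost is at most $12.25\%$. The Brewster--Zidek type estimator has a worst-case excess of at least $25\%$ for every such density, and it is admissible only for the two one-sided exponential laws.

We have not determined the exact supremum in \eqref{bracket}. Theorem \ref{thm:shift} and the proof of Theorem \ref{thm:LC} suggest that the exponential density attains it, but this remains a conjecture. Other convex losses and more than two populations are not treated here.

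\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barlow, R. E. and Proschan, F. (1975). \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston.

Blumenthal, S. and Cohen, A. (1968). Estimation of the larger translation parameter. \emph{Ann. Math. Statist.} 39, 502--516.

Brewster, J. F. and Zidek, J. V. (1974). Improving on equivariant estimators. \emph{Ann. Statist.} 2, 21--38.

Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.} 36, 272--279.

Farrell, R. H. (1964). Estimators of a location parameter in the absolutely continuous case. \emph{Ann. Math. Statist.} 35, 949--998.

Garg, N. and Misra, N. (2021). Componentwise equivariant estimation of order restricted location and scale parameters in bivariate models: a unified study. arXiv:2109.14997.

Garg, N., Patra, L. K. and Misra, N. (2023). On improved estimation of the larger location parameter. arXiv:2309.13878.

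Kubokawa, T. (1994). A unified approach to improving equivariant estimators. \emph{Ann. Statist.} 22, 290--299.

Masihuddin and Misra, N. (2021). Equivariant estimation of the selected guarantee time. arXiv:2110.13842.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

Shao, P. Y.-S. and Strawderman, W. E. (1996). Improving on the MLE of a positive normal mean. \emph{Statist. Sinica} 6, 259--274.

Song, K. (2014). Local asymptotic minimax estimation of nonregular parameters with translation-scale equivariant maps. arXiv:1403.2022.

Stein, C. (1959). The admissibility of Pitman's estimator of a single location parameter. \emph{Ann. Math. Statist.} 30, 970--979.
\endgroup

\end{document}
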